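# Exact Regret Constants for Batched Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Han, Ren and Zhou determined the minimax and problem-dependent regrets of the $K$-armed Gaussian bandit with $M$ batches within logarithmic factors. We determine both within a factor $1+o(1)$, for static and for adaptive grids, when $M$ is fixed and the number of arms and the horizon grow. All four leading constants are explicit. They show that adaptive grids are strictly better than static grids exactly when $M\ge 3$. The gain stays bounded for the minimax regret. For the problem-dependent regret it equals $(M!/2^{M-1})^{1/M}$, which grows linearly in $M$.

## 1 Introduction and Main Results

Many experiments can be redesigned only a few times. A screening trial or an advertising campaign may compare a large number of alternatives in three or four stages, and its designer must choose the length and the allocation of each stage. Regret bounds that hide logarithmic factors give the rough size of the stages. They do not tell whether equal allocation is optimal, or whether anything is lost by fixing the schedule in advance. We answer these questions by computing the optimal regret to first order.

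We use the model of [GHRZ19]. Arm $i\in[K]$ yields independent $\mathcal N(\mu_i,1)$ rewards. Its gap is $\Delta_i=\mu^\star-\mu_i$, where $\mu^\star=\max_i\mu_i$. A grid $0=t_0<t_1<\dots<t_M=T$ cuts the horizon into $M$ batches, and rewards are revealed when their batch ends. There are two kinds of grid:

1. A *static* grid is deterministic.
2. In an *adaptive* grid, $t_j$ may depend on the first $j-1$ batches and on external randomness.

In both cases the arms $\pi_t$ may be chosen using external randomness. The regret is $R_T(\pi)=\sum_{t\le T}\Delta_{\pi_t}$. Given a known bound $D$ on the gaps, the *minimax* and *problem-dependent* regrets are

$$
R_1^\bullet=\inf_\pi\sup_{\mu:\,\Delta_i\le D}\mathbb E R_T(\pi),\qquad
R_2^\bullet=\inf_\pi\sup_{0<\Delta\le D}\Delta\cdot\sup_{\mu:\,\Delta_i\in\{0\}\cup[\Delta,D]}\mathbb E R_T(\pi),
$$

where $\bullet\in\{\mathrm{st},\mathrm{ad}\}$ is the kind of grid allowed.

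For $D=\sqrt K$, it is shown in [GHRZ19] that

$$
1\lesssim \frac{R_1^{\rm st}}{\sqrt K\,T^{1/(2-2^{1-M})}}\lesssim \log K\sqrt{\log (KT)},\qquad
1\lesssim \frac{R_2^{\rm st}}{K\,T^{1/M}}\lesssim \log K\log (KT).
$$

Their lower bounds for adaptive grids are smaller by a factor $M^{-2}$.

To state our results, put

$$
\ell=2\log K,\qquad \Lambda=\frac{TD^2}{K\ell},\qquad a_1=\frac{K\ell}{D}\,\Lambda^{\frac1{2-2^{1-M}}},\qquad a_2=K\ell\,\Lambda^{\frac1M}.
$$

Fix $M\ge2$ and $p\in\{1,2\}$. All limits are taken along an arbitrary sequence of triples $(K,T,D)$ such that

$$
K\to\infty,\qquad \frac{\log\Lambda}{\log \ell}\to\infty,\qquad \frac{KD^p}{a_p}\to0. \tag{1}
$$

The last condition says that pulling every arm once has negligible cost. For $D=1$, condition (1) holds whenever $K\to\infty$ and $T\ge K^{1+\eta}$ for a fixed $\eta>0$. The horizon may grow arbitrarily fast.

Let $N=2^{M-1}-1$ and $\Pi_M=\prod_{j=1}^{M-1}(2^{M-j+1}-1)^{2^{j-1}}$. With the convention $0^0=1$, define

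$$
c_1^{\rm st}=\Big(\frac{27}{4\cdot 3^{N}}\Big)^{\frac1{2N+1}},\qquad
c_1^{\rm ad}=\Big(\frac{(2N+1)^{2N+1}(N-1)^{N-1}}{(2N)^{2N}\,N^N\,\Pi_M}\Big)^{\frac1{2N+1}},
$$

$$
c_2^{\rm st}=2^{-\frac{M-1}{M}},\qquad c_2^{\rm ad}=(M!)^{-\frac1M}.
$$

We begin with the upper bounds.

**Theorem 1.** *Under (1), $R_p^\bullet\le(c_p^\bullet+o(1))\,a_p$ for both kinds of grid. These bounds are attained by the explicit policies of Section 2.*

The next two theorems show that none of the four constants can be lowered.

**Theorem 2.** *Under (1), $R_p^{\rm st}\ge(c_p^{\rm st}-o(1))\,a_p$.*

**Theorem 3.** *Under (1), $R_p^{\rm ad}\ge(c_p^{\rm ad}-o(1))\,a_p$.*

In the normalization of [GHRZ19], the results read as follows.

**Corollary 1.** *Let $D=\sqrt K$ and $K\to\infty$. Uniformly over $T\ge K^2$,*

$$
R_1^\bullet\sim c_1^\bullet\,\sqrt K\;T^{\frac1{2-2^{1-M}}}\,(2\log K)^{\frac{1-2^{1-M}}{2-2^{1-M}}}.
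$$

*Uniformly over $T\ge K^M$,*

$$
R_2^{\rm st}\sim K\,T^{\frac1M}(\log K)^{1-\frac1M},\qquad
R_2^{\rm ad}\sim K\Big(\frac T{M!}\Big)^{\frac1M}(2\log K)^{1-\frac1M}.
$$

We also obtain the exact benefit of an adaptive grid.

**Corollary 2.** *Under (1), $R_p^{\rm ad}/R_p^{\rm st}\to c_p^{\rm ad}/c_p^{\rm st}$. This limit equals $1$ for $M=2$ and is less than $1$ for every $M\ge3$. As $M\to\infty$,*

$$
\frac{c_1^{\rm ad}}{c_1^{\rm st}}\to\sqrt3\prod_{k\ge2}(2^k-1)^{-2^{-k}}\approx0.67,\qquad 
\frac{c_2^{\rm ad}}{c_2^{\rm st}}=\Big(\frac{2^{M-1}}{M!}\Big)^{\frac1M}\sim\frac{2e}M .
$$

For the strict inequality with $p=1$, note that $\Pi_M\ge7\cdot3^{N-1}$ when $M\ge3$. Hence $(c_1^{\rm ad}/c_1^{\rm st})^{2N+1}\le 3e\cdot\frac4{27}\cdot\frac37<1$. The other claims follow directly from the formulas.

In [GHRZ19] it is asked whether the polynomial loss in $M$ for adaptive grids can be removed. Corollary 2 settles the underlying comparison with the best static grid in the regime (1). For the minimax regret, the ratio stays bounded away from zero. For the problem-dependent regret, a polynomial loss does occur, and its order is $1/M$. We make no claim about leading constants when $K$ is bounded or $M$ grows with $T$.

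### 1.1 Related works

The closest work is [GHRZ19], which extended the two-armed results of [PRCS16]. Earlier, [CDS13] showed that $O(\log\log T)$ batches give nearly minimax regret. For bounded rewards, [EKMM21] obtained regret $9T^{1/M}\log(2KTM)\sum_{i:\Delta_i>0}\Delta_i^{-1}$ with an adaptive grid. The adaptive lower bound of [GHRZ19] has been carried over to kernelized bandits [MCS26], again with a polynomial loss in $M$. These results leave the leading constants open.

Exact constants have been studied in other regimes. Somerville [Som54] optimized a balanced two-stage design. Kolnogorov [Kol18, Kol20] characterized the two-armed Gaussian minimax risk under batch processing by recursive equations. In [JXXG21], the optimal coefficient of $\log T$ is attained with few batches for a fixed instance.

Several of our ingredients are borrowed:

- Our screening step is successive elimination [EMM06] in the batched form of [GHRZ19]. Our time scales refine the grids of [PRCS16, GHRZ19].
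- Selection by lower confidence bounds is the pessimism principle of offline learning [RZMJR21].
- Sampling an arm less as its estimated gap grows is in the spirit of [AL99].
- Randomizing a geometric schedule is a standard device in online bidding [CKNY08].
- The proof of Lemma 6 resembles the envelope and equal-revenue arguments of auction theory; see [Mye81].
- Truncating likelihood ratios is a standard method in sparse detection [IS03].

### 1.2 Organization

Section 2 constructs the policies and proves Theorem 1. Section 3 reduces an arbitrary policy to a system of inequalities and solves it for both kinds of grid. Section 4 tabulates the constants. The lemmas are proved in the appendices.

### 1.3 Notations

We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and $\|\cdot\|_r$ for the $L^r$ norm. The symbol $\star$ denotes a fixed optimal arm. Asymptotic notation may depend on $M$, but is uniform over instances.

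Write $a=a_p$, and define time scales $\tau_j$ and gap scales $w_j$ by

$$
\tau_0=K\ell/D^2,\qquad w_j=\sqrt{K\ell/\tau_j},\qquad \tau_{j+1}w_j^p=a. \tag{2}
$$

Then $w_0=D$ and $\tau_{j+1}/\tau_j=(\tau_j/\tau_{j-1})^{p/2}$. With $\kappa=2^{-M}$, the definition of $a$ and condition (1) give

$$
\tau_M=T,\qquad \tau_{j}/\tau_{j-1}\ge\Lambda^\kappa\ \ (j\in[M]),\qquad \ell=\Lambda^{o(1)},\qquad K=o(\tau_1). \tag{3}
$$

## 2 The BaRP Policy

We call our policy BaRP, for *batched randomized pessimism*. It is motivated by a threshold effect. An arm with advantage $\Delta$ and $n$ samples stands out among $K$ arms roughly when $n\Delta^2>\ell$. If $n$ is deterministic, the worst instance places $\Delta$ just below this threshold. A random $n$ prevents this.

A static grid lets us randomize how a batch is shared among the arms. An adaptive grid also lets us randomize all batch lengths together, so that an uninformative batch is followed by a short one.

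### 2.1 Description of the policy

Let $\epsilon=1/\log\ell$ and $h=\ell^{1/8}$. Put $\delta_0=1$, $\delta_j=\Lambda^{-\kappa3^{j-M}}$ for $1\le j<M$, and $d_j=w_j/\delta_j$. By (3),

$$
d_j\le\Lambda^{-\kappa/6}\,w_{j-1}\qquad(1\le j<M). \tag{4}
$$

The policy maintains a set $S_j$ of surviving arms, a leader $J_j\in S_j$, and weights $q_{j,i}\in(0,1]$. In batch $j$, arm $i\in S_j$ owns a *slot* of nominal size $n_{j,i}=\nu_jV_{j,i}^2$. The numbers $\nu_j$ and the random factors $V_{j,i}$ are specified after the algorithm.

> **Algorithm 1 (BaRP).** Set $S_1=[K]$, $J_1=1$ and $q_{1,i}=1$. For $j=1,\dots,M-1$:
>
> *During batch $j$:*
>
> (a) Give each $i\in S_j$ exactly $\lceil\delta_j\tau_j/K\rceil$ *screening pulls*.
>
> (b) Give each $i\in S_j$ a slot of $\lceil n_{j,i}\rceil$ pulls. Of these, $\lceil q_{j,i}n_{j,i}\rceil$ are *main pulls* of arm $i$, and the rest go to $J_j$. Under a static grid, pad the batch to its prescribed length with pulls of $J_j$.
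>
> *At the end of batch $j$:*
>
> (c) Let $S_{j+1}$ consist of the arms of $S_j$ whose screening average in this batch is within $d_j/2$ of the largest one. Put $\lambda_{j+1}=\sqrt{2\log|S_{j+1}|}$.
>
> (d) Let $\hat\mu_{j,i}$ be the average reward of the main pulls of $i$ in this batch, plus independent centered Gaussian noise that brings its variance to $\sigma_{j,i}^2=1/(q_{j,i}n_{j,i})$.
>
> (e) Let $Z_j=\max_{i\in S_{j+1}}\{\hat\mu_{j,i}-(\lambda_{j+1}+h)\sigma_{j,i}\}$, and let $J_{j+1}$ be the maximizer.
>
> (f) For $i\in S_{j+1}$, put $\Gamma_{j,i}=\sqrt{\nu_j}\,(Z_j-\hat\mu_{j,i}+h\sigma_{j,i})$. Set $q_{j+1,i}=1$ if $\Gamma_{j,i}\le h^2$, and $q_{j+1,i}=\Gamma_{j,i}^{-2}$ otherwise.
>
> In batch $M$, pull $J_M$ until time $T$.

**Slot sizes.** Let $\rho=\max\{|S_2|/K,\epsilon\}$. Put $\rho_1=1$ and $\rho_j=\rho$ for $j\ge2$, so that $|S_j|\le\rho_jK$. For $j<M$, set

$$
\nu_j=\frac{m_jy_j\tau_j}{\rho_jK},\qquad V_{j,i}=U_{j,i}^{(m_j-1)/2},
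$$

where $m_j$ and $U_{j,i}$ depend on the kind of grid.

*Static grid.* Take $m_j=1+2/p$. In each batch, draw fresh independent variables $U_{j,i}$ uniform on $[\epsilon,1]$, conditioned on the event
$$\sum_{i\in S_j}V_{j,i}^2\le(1+3\epsilon)\rho_jK/m_j.$$
Before conditioning, $1\le m_j\mathbb EV_{j,i}^2\le1+2\epsilon$. By Chebyshev's inequality, the event therefore has probability at least $1-9/(\epsilon^3K)=1-o(1)$. The prescribed length of batch $j$ is
$$\lceil(1+3\epsilon)y_j\tau_j+\delta_j\tau_j\rceil+2K=(1+o(1))y_j\tau_j,$$
which accommodates steps (a) and (b).

*Adaptive grid.* Take $m_M=1$ and $m_j=1+2m_{j+1}/p$. Thus $m_j=2^{M-j+1}-1$ if $p=1$, and $m_j=M-j+1$ if $p=2$. All $U_{j,i}$ equal a single variable $U$, uniform on $[\epsilon,1]$. There is no padding.

**Batch sizes.** Let $c=c_p^\bullet$. We choose $y_1,\dots,y_M$ with $y_M=1$, and record the quantities

$$
v_{j+1}=y_{j+1}\Big(\frac{\rho_j}{m_jy_j}\Big)^{p/2},
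$$

which will govern the cost of batch $j+1$.

- *Case $p=2$, either grid.* Take $y_1=c$ and $y_{j+1}=c\,m_jy_j$. Then $y_M=c^M\prod_{j<M}m_j=1$, and every $v_j\le c$.

- *Case $p=1$, static grid.* Take
$$y_1=c/3,\qquad y_2=\tfrac23c^{3/2},\qquad y_{j+1}=c\sqrt{3y_j}\quad(j\ge2).\tag{5}$$
The condition $y_M=1$ is equivalent to $(3c^2)^{N+1}=81c/4$, that is, to $c=c_1^{\rm st}$. Here $v_2=2c/3$, and $v_j=c\sqrt\rho$ for $j\ge3$.

- *Case $p=1$, adaptive grid.* Take $y_1=Nc/(2N+1)$. Once $\rho$ is observed, put $v=(\rho^{N-1}/(\Pi_My_1))^{1/(2N)}$. Starting from $y_M=1$, define $y_j=\rho_jy_{j+1}^2/(m_jv^2)$ backwards. At $j=1$ this recursion returns $\rho^{N-1}/(\Pi_Mv^{2N})=y_1$. Hence every $v_j$ equals $v$.

For $p=1$, both choices satisfy

$$
(1-\rho)y_1+\max_jv_j\le c. \tag{6}
$$

In the static case this follows from $(1-\rho)/3+\sqrt\rho\le1$. In the adaptive case, the definition of $c_1^{\rm ad}$ gives

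$$
\Pi_My_1\big(c-(1-\rho)y_1\big)^{2N}=\Big(\frac{N-1}N\Big)^{N-1}\Big(\frac{N+1+N\rho}{2N}\Big)^{2N}\ge\rho^{N-1}.
$$

The last step is clear for $N=1$. For $N>1$ it is the AM–GM inequality for $N+1$ copies of $1$ and $N-1$ copies of $N\rho/(N-1)$.

Each $y_j$ is a constant times a fixed power of $\rho\in[\epsilon,1]$. Thus $y_j$, $1/y_j$ and $1/V_{j,i}$ are always at most $\ell^{o(1)}$. By (3), the first $M-1$ batches use $o(T)$ pulls, so the policy is well defined for large $K$.

### 2.2 Regret analysis

The sets $S_j$ depend only on the screening pulls. Let $E$ be the event that every screening average in every batch $j<M$ is within $d_j/4$ of its mean.

**Lemma 1.** *We have $\mathbb P(E^c)=o(1/\Lambda)$. On $E$, we have $\star\in S_M$, and $\Delta_i\le d_{j-1}$ for all $j\in[M]$ and $i\in S_j$.*

Since $TD^p=aT/\tau_1\le a\Lambda$, the event $E^c$ contributes $o(a)$ to either criterion. **From now on we condition on the screening data of all batches, and assume that $E$ holds.** All estimates are uniform in these data.

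We can write $\hat\mu_{j,i}=\mu_i+\sigma_{j,i}\xi_{j,i}$, where the $\xi_{j,i}$ are independent standard normal variables, independent of all the factors $V$. Set $S_{M+1}=\{\star\}$ and $\lambda_{M+1}=0$. Define the *holder* of slot $i$ in batch $j+1$ by

$$
W_{j+1,i}=\begin{cases}i&\text{if }q_{j+1,i}=1,\\ J_{j+1}&\text{otherwise.}\end{cases}
$$

For a given $j$, write $\theta_i=\sqrt{\nu_j}\,\Delta_i$. Since $\sqrt{\nu_j}\,w_j=\ell^{1/2+o(1)}$, Lemma 1 and (4) imply that, for large $K$,

$$
\theta_i\le1\qquad\text{for all }i\in S_{j+2}. \tag{7}
$$

Call a quantity *negligible* if it is $O(\ell^{-r})$ for every $r$. The next lemma shows that a good arm rarely loses its slot, and that it keeps enough samples when it does. This is why no factor $\log T$ appears.

**Lemma 2.** *Let $1\le j<M$ and $i\in S_{j+1}$, and fix $r\ge1$. Conditionally on all the factors $V$, and uniformly in them:*

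*(a) $\mathbb P(q_{j,i}<1)$ is negligible, and $\|1/q_{j,i}\|_r=O(1)$.*

*(b) Each of $\theta_{J_{j+1}}$, $\theta_{W_{j+1,i}}$ and $\Gamma_{j,i}-\theta_i$ has $L^r$ norm at most $\ell^{1/2+o(1)}$.*

Let $\omega_j=1$ for a static grid, and $\omega_j=U^{m_j-1}/\mathbb EU^{m_j-1}$ for an adaptive grid. These weights are bounded, and $\omega_M=1$. The central estimate is the following.

**Lemma 3.** *Let $1\le j<M$. If $W=J_{j+1}$, or $W=W_{j+1,i}$ for some $i\in S_{j+1}$, then*

$$
\mathbb E[\omega_{j+1}\theta_W^p]\le(\lambda_{j+1}-\lambda_{j+2})^p+o(\ell^{p/2}).
$$

The differences $\lambda_{j+1}-\lambda_{j+2}$ telescope. As a result, batches $2,\dots,M$ together cost no more, to first order, than the worst case of a single one.

*Proof of Theorem 1.* Call $\Delta_i^p$ the *loss* of a pull of arm $i$. By Lemma 1 and (2), the screening pulls of batch $j$ have total loss at most

$$
\delta_j\tau_jd_{j-1}^p+KD^p=a\,\delta_j/\delta_{j-1}^p+KD^p=o(a).
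$$

For $2\le j+1<M$, the loss of slot $i$ in batch $j+1$ is at most

$$
n_{j+1,i}\,\nu_j^{-p/2}\Big(\theta^p_{W_{j+1,i}}+\theta_i^p\,\Gamma_{j,i}^{-2}\,\mathbf 1\{\Gamma_{j,i}>h^2\}\Big)+2D^p .
$$

The second term in parentheses is at most $2+2h^{-4}|\Gamma_{j,i}-\theta_i|^p$. By Lemma 2(b), its expectation given the factors $V$ is $o(\ell^{p/2})$.

We now sum over the batch, using the following facts.

- Under a static grid, the slot sizes and the amount of padding are independent of the earlier batches. Their total is at most $(1+o(1))y_{j+1}\tau_{j+1}$.
- Under an adaptive grid, $n_{j+1,i}\le(1+2\epsilon)\,\omega_{j+1}\,y_{j+1}\tau_{j+1}/|S_{j+1}|$.
- The last batch has length at most $y_M\tau_M$ and uses only $J_M$.

By (2), we have $y_{j+1}\tau_{j+1}(\ell/\nu_j)^{p/2}=a\,v_{j+1}$, and $v_{j+1}\le c$. Lemma 3 therefore bounds the expected loss of batch $j+1$, for every $1\le j<M$, by

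$$
a\,v_{j+1}\Big(\frac{\lambda_{j+1}-\lambda_{j+2}}{\sqrt\ell}\Big)^p+o(a).
$$

Since $\sqrt\ell\ge\lambda_2\ge\dots\ge\lambda_{M+1}=0$, summing over $j$ gives

$$
\mathbb E\sum_{t>t_1}\Delta_{\pi_t}^p\le a\max_jv_j+o(a). \tag{8}
$$

It remains to add the first batch. Its expected length is $(1+o(1))y_1\tau_1$, and each arm receives at least $(1-o(1))y_1\tau_1/K$ pulls in expectation.

Let $p=1$. The set $S_2$ contains at least $(\rho-\epsilon)K$ arms, all with gap at most $d_1=o(D)$. The first batch thus costs at most $a(1-\rho)y_1+o(a)$. Combining this with (8) and (6) proves the claim.

Let $p=2$, and suppose all nonzero gaps are at least $\Delta$. If $\Delta>d_1$, then $S_2$ contains only optimal arms. Only the first batch has any regret, so
$$\Delta\,\mathbb ER_T\le(1+o(1))D^2y_1\tau_1=(c+o(1))a.$$
If $\Delta\le d_1$, the first batch contributes $O(d_1D\tau_1)=o(a)$ to $\Delta\,\mathbb ER_T$. Since $\Delta\Delta_i\le\Delta_i^2$, the other batches contribute at most $(c+o(1))a$ by (8). ∎

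## 3 Lower Bound

Both lower bounds come from one limiting description of an arbitrary policy. In this section, $c$, $\rho$, $v$ and $y_j$ are defined afresh, with roles parallel to those in Section 2.

Let $c>\liminf R_p^\bullet/a$. Along a subsequence there are policies whose criterion is at most $ca$. We must show that $c\ge c_p^\bullet$.

The length and allocation of the first batch do not depend on the instance. Give a uniformly random arm mean $D$ and all other arms mean $0$. This shows that $D^p(1-1/K)\,\mathbb Et_1\le ca$. Along a further subsequence, therefore,

$$
\mathbb Et_1/\tau_1\to y_1\le c.
$$

Fix $\rho\in(0,1]$, with $\rho=1$ if $p=2$. Put $\rho_1=1$, $\rho_j=\rho$ for $j\ge2$, and

$$
v=c-(1-\rho)y_1 .
$$

Draw a uniformly random set $G\subseteq[K]$ of size $\lceil\rho K\rceil$, and a uniformly random arm $I\in G$. We compare two mixtures of instances:

- Under $\mathbb P_0$, the arms in $G$ have mean $0$, and the others have mean $-(D-\sqrt{Dw_1})$.
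- Under $\mathbb P_\Delta$, the mean of arm $I$ is raised to $\Delta$, and nothing else changes.

If $\Delta=O(w_1)$, all gaps under $\mathbb P_\Delta$ eventually lie in $\{0\}\cup[\Delta,D]$. The arms outside $G$ force the policy to pay for the first batch and for a later batch on the same instance.

Let $T_{j,i}$ be the number of pulls of arm $i$ in batch $j$, and set

$$
\hat X_j=KT_{j,I}/\tau_j,\qquad \hat Y_j=(t_j-t_{j-1})/\tau_j .
$$

**Lemma 4.** *Under $\mathbb P_0$, the vector $(\hat X_j,\hat Y_j)_{j\le M}$ is tight. Every subsequential limit in law $(X_j,Y_j)_{j\le M}$ satisfies $Y_M=1$ and $\mathbb EY_1\le y_1$. Moreover, for $1\le j<M$ and $x>0$,*

$$
\rho_j\,\mathbb E[X_j\mid Y_j]\le Y_j,\qquad \mathbb E\big[Y_{j+1}\mathbf 1\{X_j\le x\}\big]\le v\,x^{p/2}. \tag{9}
$$

The first inequality is the sampling budget. The second reflects that a batch is wasted if the best arm was sampled below the detection threshold in the preceding batch. Taking $j=M-1$ and $x$ large shows that $v>0$.

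We solve (9) backwards. For $y>0$, write $Y\succeq(y,m)$ if $\mathbb E[Yf]\ge y\,(\mathbb Ef)^m$ for every random variable $f$ with values in $[0,1]$.

**Lemma 5.** *If $Y_{j+1}\succeq(y,m)$, then $Y_j\succeq\big(\rho_j(y/v)^{2/p}/m',\ m'\big)$, where $m'=1+2m/p$.*

### 3.1 Static grid

*Proof of Theorem 2.* The $\hat Y_j$ are deterministic, and they are bounded by Lemma 4. Pass to a subsequence along which $\hat Y_j\to y_j$ for all $j$. These limits do not depend on $\rho$, and $y_M=1$.

A positive constant $y$ satisfies $y\succeq(y,1)$. Backward induction with Lemma 5, taking $f=1$ in its conclusion, shows that all $y_j$ are positive and that

$$
y_{j+1}\le v\,\big((1+2/p)\,y_j/\rho_j\big)^{p/2}
$$

for every admissible $\rho$.

For $p=2$, this reads $y_{j+1}\le2cy_j$. Together with $y_1\le c$, it gives $1\le2^{M-1}c^M$. Hence $c\ge c_2^{\rm st}$.

For $p=1$, let $\rho\downarrow0$ when $j=1$, and take $\rho=1$ when $j\ge2$. This gives

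$$
y_2\le(c-y_1)\sqrt{3y_1}\le\tfrac23c^{3/2},\qquad y_{j+1}\le c\sqrt{3y_j}\quad(j\ge2).
$$

So $1=y_M$ is at most the final term of the recursion (5). That term is strictly increasing in $c$ and equals $1$ at $c=c_1^{\rm st}$. Hence $c\ge c_1^{\rm st}$. ∎

**Remark 1.** Suppose a static policy shares its first batch equally among the arms, as the BaSE policy of [GHRZ19] does. Then $X_1=y_1$, and (9) gives the stronger inequality $y_2\le v\,y_1^{p/2}$. The proof above then yields a strictly larger constant. Equal allocation is therefore suboptimal under every static grid.

### 3.2 Adaptive grid

The $Y_j$ may now be random, so the exponent $m$ in Lemma 5 increases at each backward step.

*Proof of Theorem 3.* Start from $Y_M\succeq(1,1)$. Lemma 5 gives $Y_j\succeq(z_j,m_j)$, where

$$
z_M=m_M=1,\qquad m_j=1+\frac{2m_{j+1}}p,\qquad z_j=\frac{\rho_j}{m_j}\Big(\frac{z_{j+1}}v\Big)^{2/p}.
$$

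In particular, $y_1\ge\mathbb EY_1\ge z_1$.

For $p=2$, we have $v=c$ and $z_1=1/(M!\,c^{M-1})$. Since $y_1\le c$, we get $c^M\ge1/M!$.

For $p=1$, we have $z_1=\rho^{N-1}/(\Pi_Mv^{2N})$. Since $(1-\rho)y_1+v=c$, the AM–GM inequality gives

$$
\frac{(2N)^{2N}}{(2N+1)^{2N+1}}\,c^{2N+1}\ \ge\ (1-\rho)\,y_1v^{2N}\ \ge\ \frac{(1-\rho)\rho^{N-1}}{\Pi_M}.
$$

Letting $\rho\to1-1/N$ yields $c\ge c_1^{\rm ad}$. ∎

## 4 Numerical Values

The table evaluates the formulas of Section 1. These are limiting values, and our proofs do not give useful error bounds for moderate $K$.

| $M$ | $c_1^{\rm st}$ | $c_1^{\rm ad}$ | $c_2^{\rm st}$ | $c_2^{\rm ad}$ |
|---|---|---|---|---|
| 2 | 1.310 | 1.310 | 0.707 | 0.707 |
| 3 | 0.820 | 0.635 | 0.630 | 0.550 |
| 4 | 0.680 | 0.507 | 0.595 | 0.452 |
| $\to\infty$ | 0.577 | 0.388 | 0.500 | $\sim e/M$ |

## A Auxiliary Lemmas

The first lemma quantifies the gain from random sample sizes, for both kinds of randomization.

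**Lemma 6.** *Let $\alpha_k\in\mathbb R$ and $B_k\ge0$ be finitely many numbers. Let $V_k\in(0,1]$ be random variables with $\mathbb P(V_k\le u)\le u^p$ for all $u\ge0$. Suppose the $V_k$ are either independent or all equal. Let $\hat k$ be the smallest minimizer of $\alpha_k+B_k/V_k$. Then, for every index $g$,*

$$
\mathbb E(\alpha_{\hat k}-\alpha_g)_+^p\le B_g^p .
$$

*Proof.* Subtracting a constant, assume $\alpha_g=0$. We may also assume there are at least two indices.

Suppose the $V_k$ are independent. Then $Z=\min_{k\ne g}(\alpha_k+B_k/V_k)$ is independent of $V_g$. If $\alpha_{\hat k}>0$, then $\alpha_{\hat k}\le Z\le B_g/V_g$. Hence

$$
\mathbb E(\alpha_{\hat k})_+^p\le\mathbb E\big[Z^p\,\mathbf 1\{Z>0,\ V_g\le B_g/Z\}\big]\le B_g^p .
$$

Suppose the $V_k$ are all equal, and let $\hat k(u)$ be the minimizer when their value is $u$. The function $\psi(u)=\min_k(u\alpha_k+B_k)$ is concave and piecewise linear, with $\psi(0)\ge0$ and $\psi\le B_g$. The number $\alpha_{\hat k(u)}$ is a supergradient of $\psi$ at $u$. Thus $\phi(u)=(\alpha_{\hat k(u)})_+$ is nonincreasing, and

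$$
u\,\phi(u)\le F(u):=\int_0^u\phi=\max_{[0,u]}\psi-\psi(0)\le B_g .
$$

The common variable stochastically dominates the law with density $pu^{p-1}$ on $[0,1]$. Therefore

$$
\mathbb E(\alpha_{\hat k})_+^p\le\int_0^1p\,u^{p-1}\phi(u)^p\,du\le\int_0^1p\,F^{p-1}F'=F(1)^p\le B_g^p.\qquad∎
$$

**Lemma 7.** *Let $\xi^*_n$ be the maximum of $n$ independent standard normal variables. Then $\max_{n\le K}\|\xi_n^*-\sqrt{2\log n}\|_2=o(\sqrt\ell)$.*

*Proof.* This follows from the standard facts that $\operatorname{Var}\xi_n^*\le1$ and $\mathbb E\xi_n^*/\sqrt{2\log n}\to1$; see [BLM13, Chapters 2 and 3]. ∎

## B Proof of Main Lemmas

### B.1 Proof of Lemma 1

A screening average in batch $j$ has variance at most $K/(\delta_j\tau_j)=w_j^2/(\ell\delta_j)$. The Gaussian tail bound and a union bound give

$$
\mathbb P(E^c)\le2MK\exp\big(-\ell/(32\delta_1)\big)=2MK^{1-1/(16\delta_1)}.
$$

This is $o(1/\Lambda)$, because $1/\delta_1$ is a fixed positive power of $\Lambda$.

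On $E$, if $\star\in S_j$, no screening average exceeds that of $\star$ by more than $d_j/2$. So $\star\in S_{j+1}$. Any $i\in S_{j+1}$ then has $\Delta_i\le d_j/2+2\cdot d_j/4=d_j$. ∎

### B.2 Proof of Lemma 2

We use induction on $j$, for all $r$ simultaneously. Part (a) is trivial for $j=1$.

*Part (a) for $j$ implies part (b) for $j$.* Write $\lambda=\lambda_{j+1}$, $\xi_k=\xi_{j,k}$, and

$$
s_k=\sqrt{\nu_j}\,\sigma_{j,k}=\frac1{V_{j,k}\sqrt{q_{j,k}}}\qquad(k\in S_{j+1}).
$$

The $s_k$ are independent of the $\xi_k$, and part (a) gives $\|s_k\|_r\le\ell^{o(1)}$. Let

$$H=\max_{k\in S_{j+1}}s_k(\xi_k-\lambda-h)_+.$$

We have $|S_{j+1}|=e^{\lambda^2/2}$ and $\mathbb E(\xi_k-\lambda)_+^r\le e^{-\lambda^2/2}\,\mathbb E(\xi_k)_+^r$. Bounding the maximum by a sum gives

$$
\|H\|_r\le\ell^{o(1)},\qquad\mathbb P(H>0)\le e^{-h^2/2}. \tag{10}
$$

Note that $e^{-h^2/2}$ is negligible. Now put

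$$
z=\sqrt{\nu_j}\,(Z_j-\mu^\star)=-\min_{k\in S_{j+1}}\{\theta_k+s_k(\lambda+h-\xi_k)\}.
$$

Since $\star\in S_{j+1}$, we have

$$
-s_\star(\lambda+h+|\xi_\star|)\le z\le H-\theta_{J_{j+1}},\qquad \Gamma_{j,i}-\theta_i=z+s_i(h-\xi_i). \tag{11}
$$

Hence $z$, $\theta_{J_{j+1}}$ and $\Gamma_{j,i}-\theta_i$ have $L^r$ norm at most $\ell^{1/2+o(1)}$. The same holds for $\theta_{W_{j+1,i}}$, which is at most $\theta_{J_{j+1}}+h^2+|\Gamma_{j,i}-\theta_i|$.

*Parts (a) and (b) for $j$ imply part (a) for $j+1<M$.* Let $i\in S_{j+2}$, so that $\theta_i\le1$ by (7). Outside an event of negligible probability, we have $H=0$, $q_{j,i}=1$ and $|\xi_i|\le h$. In that case (11) gives

$$\Gamma_{j,i}\le1+2h\,\ell^{o(1)}\le h^2.$$

So $\mathbb P(q_{j+1,i}<1)$ is negligible. By the Cauchy–Schwarz inequality and part (b),

$$
\mathbb E\,q_{j+1,i}^{-r}\le1+\big(\mathbb E|\Gamma_{j,i}|^{4r}\big)^{1/2}\,\mathbb P(q_{j+1,i}<1)^{1/2}=1+o(1).\qquad∎
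$$

### B.3 Proof of Lemma 3

We keep the notation of Section B.2. For $k\in S_{j+1}$, put $\alpha_k=\theta_k$ and $B_k=\lambda+h-\xi_k$. If $W=W_{j+1,i}$, replace the pair with index $i$ by $\alpha_i=\theta_i-h^2$ and $B_i=h-\xi_i$. By steps (e) and (f) of the algorithm, $W$ minimizes

$$
\alpha_k+s_kB_k=\alpha_k+\frac{B_k}{V_{j,k}\sqrt{q_{j,k}}}
$$

over $k\in S_{j+1}$. The minimizer is almost surely unique.

*Removing the weights.* Let $W^0$ be the smallest minimizer of $\alpha_k+(B_k)_+/V_{j,k}$. Suppose that all $B_k\ge0$ and $q_{j,W^0}=1$. Then the weights leave the score of $W^0$ unchanged and can only raise the other scores, so $W=W^0$.

Condition on all the factors $V$. By (10) and a Gaussian tail bound, the probability that some $B_k$ is negative is negligible. The index $W^0$ is a function of the noise of batch $j$, while the weights $q_{j,k}$ are functions of the earlier noise. They are therefore independent, and Lemma 2(a) shows that $\mathbb P(q_{j,W^0}<1)$ is negligible.

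It follows that $\mathbb P(W\ne W^0)$ is negligible. Lemma 2(b) and the Cauchy–Schwarz inequality now give

$$
\mathbb E[\omega_{j+1}\theta_W^p]\le\mathbb E[\omega_{j+1}\theta_{W^0}^p]+o(1). \tag{12}
$$

*Averaging over the slot sizes.* Now condition on the $\xi_k$ instead. Let $g$ maximize $\xi_k$ over $k\in S_{j+2}$. We apply Lemma 6 under the probability measure $\omega_{j+1}\,d\mathbb P$.

- For an adaptive grid, $V_{j,k}^p=U^{m_{j+1}}$ for every $k$. Under the weighted measure, this variable is uniform on $[\epsilon^{m_{j+1}},1]$. The case of equal variables applies.
- For a static grid, $V_{j,k}^p=U_{j,k}$. The joint law of these variables has density at most $1+o(1)$ with respect to independent uniform variables on $[\epsilon,1]$. The independent case applies, at the cost of this factor.

In both cases, averaging over the $\xi_k$ gives

$$
\mathbb E\big[\omega_{j+1}(\alpha_{W^0}-\alpha_g)_+^p\big]\le(1+o(1))\,\mathbb E(B_g)_+^p .
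$$

By (7), we have $\alpha_g\le1$. Therefore

$$
\theta_{W^0}\le h^2+1+(\alpha_{W^0}-\alpha_g)_+ .
$$

Also,

$$
(B_g)_+\le\lambda_{j+1}-\lambda_{j+2}+h+|\xi_g-\lambda_{j+2}|.
$$

We have $h^2=o(\sqrt\ell)$, and Lemma 7 gives $\|\xi_g-\lambda_{j+2}\|_2=o(\sqrt\ell)$. By Minkowski's inequality,

$$
\big(\mathbb E[\omega_{j+1}\theta_{W^0}^p]\big)^{1/p}\le\lambda_{j+1}-\lambda_{j+2}+o(\sqrt\ell).
$$

Together with (12), this proves the lemma. ∎

### B.4 Proof of Lemma 4

**Step 1: the budget.** Under $\mathbb P_0$, the arm $I$ is uniform on $G$ given $G$ and the whole trajectory. It is also uniform on $[K]$ given the allocation of the first batch. Hence

$$
\rho_j\,\mathbb E_0[\hat X_j\mid\hat Y_j]\le\hat Y_j\qquad(j\in[M]). \tag{13}
$$

In particular, $\hat X_j$ is tight whenever $\hat Y_j$ is.

**Step 2: the detection threshold.** Let $1\le j<M$, and suppose that $\hat Y_1,\dots,\hat Y_{j-1}$ are tight. We claim that, for all $x,A>0$,

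$$
\limsup\ \mathbb E_0\big[(\hat Y_{j+1}\wedge A)\,\mathbf 1\{\hat X_j\le x\}\big]\le v\,x^{p/2}. \tag{14}
$$

Fix $x'>x$ and $\beta\in(x/x',1)$, and set $\Delta=w_j/\sqrt{x'}$. For $i\in G$, consider the likelihood ratio, against $\mathbb P_0$, of raising the mean of arm $i$ to $\Delta$. Let $L_i'$ be its factor from the first $j-1$ batches, and $L_i''$ its factor from batch $j$.

*The first $j-1$ batches are uninformative.* For $j=1$ we have $L_i'=1$. For $j\ge2$, let $n'$ be the number of pulls of $I$ in these batches. Given $G$ and the trajectory, $n'$ has mean at most $t_{j-1}/|G|$. By tightness and (3),

$$\Delta^2n'=O_P(\ell\,\tau_{j-1}/\tau_j)=o_P(1).$$

We have $\log L'_I=\Delta\Sigma_{n'}-\Delta^2n'/2$, where $\Sigma_n$ is the sum of the first $n$ rewards of arm $I$. Under $\mathbb P_0$ this is a standard Gaussian random walk. For every $\eta>0$, Kolmogorov's inequality gives

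$$\mathbb P_0\Big(\max_{n\le\eta/\Delta^2}|\Delta\Sigma_n|>\eta^{1/3}\Big)\le\eta^{1/3}.$$

Thus $L'_I\to1$ in probability, and

$$
\mathbb E_0\frac1{|G|}\sum_{i\in G}(1-L_i')_+=\mathbb E_0(1-L_I')_+\to0. \tag{15}
$$

*Batch $j$ does not single out a lightly sampled arm.* Let $\mathcal F$ be generated by $G$, the external randomness and the first $j-1$ batches. The set

$$G_x=\{i\in G:KT_{j,i}\le x\tau_j\}$$

is $\mathcal F$-measurable. Given $\mathcal F$, the $L_i''$ are independent under $\mathbb P_0$ and have mean one.

For $i\in G_x$, put $u_i=\Delta^2T_{j,i}\le2(x/x')\log K$. When arm $i$ is raised, $\log L_i''$ has conditional law $\mathcal N(u_i/2,u_i)$. Consequently,

$$
1\ge\mathbb E_0[L_i''\wedge K^\beta\mid\mathcal F]\ge1-\mathbb P\big(\mathcal N(u_i/2,u_i)>\beta\log K\big)\ge1-K^{-(\beta-x/x')^2/4}. \tag{16}
$$

Define

$$
\tilde L_i=(L_i'\wedge1)(L_i''\wedge K^\beta)\,\mathbf 1\{i\in G_x\},\qquad \bar L=\frac1{|G|}\sum_{i\in G}\tilde L_i .
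$$

The conditional variance of $\bar L$ given $\mathcal F$ is at most $K^\beta/|G|$, which tends to zero. With (15) and (16), this yields

$$
\mathbb E_0\Big|\bar L-\frac{|G_x|}{|G|}\Big|\to0. \tag{17}
$$

*The regret of batch $j+1$.* Let $b=t_{j+1}-t_j$. The length and allocation of this batch are determined by the first $j$ batches and the external randomness. Its expected regret under $\mathbb P_\Delta$ is therefore at least

$$
\begin{aligned}
\Delta\,\mathbb E_0\Big[\frac1{|G|}\sum_{i\in G}L_i'L_i''\,(b-T_{j+1,i})\Big]
&\ge\Delta\,\mathbb E_0\Big[b\,\Big(\bar L-\frac{K^\beta}{|G|}\Big)_+\Big]\\
&\ge\Delta\,\tau_{j+1}\Big(\mathbb E_0\big[(\hat Y_{j+1}\wedge A)\,\mathbf 1\{\hat X_j\le x\}\big]-o(1)\Big).
\end{aligned}
$$

The first inequality uses $0\le\tilde L_i\le\min\{L_i'L_i'',K^\beta\}$ and $\sum_iT_{j+1,i}=b$. The second uses $b\ge\tau_{j+1}(\hat Y_{j+1}\wedge A)$, then (17), and then the conditional uniformity of $I$ on $G$.

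By (2), we have $\Delta^p\tau_{j+1}=a/(x')^{p/2}$. When $p=1$, the first batch contributes a further regret of at least

$$
(D-\sqrt{Dw_1})\Big(1-\frac{|G|}K\Big)\mathbb Et_1=a\big((1-\rho)y_1+o(1)\big).
$$

On the other hand, $\Delta^{p-1}\,\mathbb E_\Delta R_T\le ca$. The left side of (14) is thus at most $v\,(x')^{p/2}$. Letting $x'\downarrow x$ proves (14).

**Step 3: tightness.** The variable $\hat Y_1$ has bounded mean, so it is tight. Suppose that $\hat Y_1,\dots,\hat Y_j$ are tight. Then (14) gives

$$
\limsup\mathbb P_0(\hat Y_{j+1}\ge A)\le\limsup\mathbb P_0(\hat X_j>x)+v\,x^{p/2}/A .
$$

Let $A\to\infty$ and then $x\to\infty$. Since $\hat X_j$ is tight by Step 1, so is $\hat Y_{j+1}$.

By induction, the whole vector is tight, and (14) holds for all $j<M$. In particular, $t_{M-1}=O_P(\tau_{M-1})=o_P(T)$, so $\hat Y_M\to1$ in probability.

**Step 4: passing to the limit.** Fatou's lemma gives $\mathbb EY_1\le y_1$. For every continuous, compactly supported $f\ge0$, inequality (13) and Fatou's lemma give

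$$\rho_j\,\mathbb E[X_jf(Y_j)]\le\mathbb E[Y_jf(Y_j)].$$

This is the first inequality in (9).

The function $(s,y)\mapsto(y\wedge A)\mathbf 1\{s<x\}$ is bounded and lower semicontinuous on $[0,\infty)^2$. By (14) and the portmanteau theorem,

$$\mathbb E[(Y_{j+1}\wedge A)\mathbf 1\{X_j<x\}]\le v\,x^{p/2}.$$

Letting $A\to\infty$, and approaching any given $x$ from above, gives the second inequality in (9). ∎

### B.5 Proof of Lemma 5

Take $f=\mathbf 1\{X_j\le x\}$ in the hypothesis. With (9), this gives

$$y\,\mathbb P(X_j\le x)^m\le v\,x^{p/2}\qquad\text{for all }x>0.$$

Hence the quantile function $Q$ of $X_j$ satisfies $Q(u)\ge(y/v)^{2/p}u^{m'-1}$ on $(0,1)$.

Now let $f$ be any random variable with values in $[0,1]$, and put $\bar f=\mathbb E[f\mid Y_j]$. The first inequality in (9) gives

$$
\mathbb E[Y_jf]=\mathbb E[Y_j\bar f]\ge\rho_j\,\mathbb E[X_j\bar f].
$$

Among weights in $[0,1]$ with mean $\mathbb Ef$, the last expectation is smallest when the weight is placed on the lowest values of $X_j$. Therefore

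$$
\mathbb E[Y_jf]\ge\rho_j\int_0^{\mathbb Ef}Q(u)\,du\ge\frac{\rho_j\,(y/v)^{2/p}}{m'}\,(\mathbb Ef)^{m'}.\qquad∎
$$
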